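\documentclass[oneside,reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\R{{\mathbb R}}
\newcommand\ad{\operatorname{ad}}
\newcommand\re{\operatorname{Re}}
\newcommand\tr{\operatorname{tr}}
\newcommand\dist{\operatorname{dist}}
\newcommand\htx{\widehat{t}_X}
\newcommand\hty{\widehat{t}_Y}
\newcommand\ep{\varepsilon}

\begin{document}

\title{Optimal attitude control with any number of rotation axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a rigid body can be turned around $m\geq 2$ given axes, each with its own cost per unit angle. For $m=2$ Billig found a list of patterns containing a cheapest decomposition of every rotation. We extend his result to any number of axes, in any position and with any positive costs. Every rotation has an optimal decomposition with at most $2m+1$ factors, taken from a finite list of three-parameter families, and at most one factor uses several axes at once. The bound $2m+1$ is sharp for every $m$. For three perpendicular axes of equal cost, three factors suffice.
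\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the cheapest way to reorient a body that can be turned around finitely many axes $X_1,\dots,X_m$ fixed in it. Write $R(tX)$ for the rotation by the angle $t$ around a unit vector $X$. It has been known since Euler that two perpendicular axes generate all rotations, and the same holds for any two distinct axes. Thus $g\in SO(3)$ can be written in many ways as
\[
g=R(t_1X_{i_1})R(t_2X_{i_2})\cdots R(t_NX_{i_N}).
\]
We give the axis $X_i$ a cost $\kappa_i>0$ and minimize $\kappa_{i_1}|t_1|+\dots+\kappa_{i_N}|t_N|$. For the minimum to exist, one has to admit factors in which several axes work simultaneously.

Billig \cite{B} treated the case $m=2$. He showed that an optimal decomposition can be found among explicit patterns with at most five factors and three free parameters. We prove such a theorem for every $m$, with no restriction on the position of the axes. The number five becomes $2m+1$, and this is best possible for each $m$.

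For a particular system of axes the general theorem gives an explicit list. Here is the list for the three coordinate axes.

\begin{theorem}\label{three}
Let $X,Y,Z$ be the standard basis of $\R^3$, and let the three axes have equal costs. Every $g\in SO(3)$ has an optimal decomposition of one of the forms
\begin{align*}
&R(t_1A)\,R(t_2B)\,R(t_3C), && 0\leq t_1,t_3\leq t_2\leq \pi/2,\\
&R(t_1A)\,R\big(t_2(A+B)/2\big)\,R(t_3A), && 0\leq t_1,t_3\leq\pi,\quad 0\leq t_2\leq\sqrt2\pi,\\
&R(t_1A)\,R\big(t_2(A+B)/2\big)\,R(t_3B), && 0\leq t_1,t_3\leq\pi,\quad 0\leq t_2\leq\sqrt2\pi,
\end{align*}
where $A,B\in\{\pm X,\pm Y,\pm Z\}$ are perpendicular and $C=A\times B$.
\end{theorem}

In particular, the three axes never need to work at the same time. For instance, turning directly by $2\pi/3$ around $X+Y+Z$ costs $2\pi/\sqrt3$, while the same rotation equals $R(\frac\pi2X)R(\frac\pi2Y)$, which costs $\pi$.

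The motivation in \cite{B} was a spacecraft left with two reaction wheels. Our results apply, in the same kinematic model, to any number of wheels. They also cover time-optimal control with the angular velocity confined to any centrally symmetric polygon or polytope with $2m$ vertices. For three wheels with independently bounded speeds, this gives at most nine factors.

The closest earlier work is \cite{B}, and we use two of its ideas: a subword equal to a rotation by $\pi$ may be replaced by its inverse, and singular factors may be merged into one. Li, Kumar, Darbha and Zhou \cite{LKDZ} list optimal paths with at most six segments for a rectangle of controls, which corresponds to two axes of equal cost. Sigalotti \cite{S} proves a bound of five arcs for short trajectories of two-input driftless systems near generic points of a three-dimensional manifold. Ardentov, Lokutsievskiy and Sachkov \cite{ALS} integrate the Maximum Principle for planar convex control sets. For arbitrary finite sets of controls, Furtuna and Balkcom \cite{FB} describe the fastest motions of a body in the plane, while in space Wang and Balkcom \cite{WB} give necessary conditions and a numerical method. It is essential for us that each axis can turn both ways. For two one-way axes, Boscain and Chitour \cite{BC} showed that the number of switches is unbounded as the axes approach each other.

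The main results are Theorems \ref{main} and \ref{sharp}, stated in Section 2 together with Corollary \ref{two}, which refines the lists of \cite{B}. In Section 3 we smooth the cost and show that the momentum of a minimizing geodesic traces a simple arc on the sphere. In Section 4 we bound the number of factors, using Euler's formula for planar graphs and a theorem of Hodgson and Rivin on hyperbolic polyhedra. Section 5 treats the special cases and proves sharpness. As in \cite{B}, the lists contain an optimal decomposition of each rotation; we do not claim that every listed word is optimal.

\section{Attitude control with several axes}

For $u\in\R^3$ let $\ad u$ be the operator $p\mapsto u\times p$, and let $R(u)=\exp(\ad u)$. We identify $\R^3$ with the imaginary quaternions, so that $\exp(u/2)\in SU(2)$ is a lift of $R(u)$. A \emph{half-turn} is a rotation by $\pi$, that is, a rotation whose lifts have real part zero.

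Fix pairwise non-proportional unit vectors $X_1,\dots,X_m$, $m\geq2$, and costs $\kappa_i>0$. Put
\[
V=\{\pm X_i/\kappa_i\},\qquad \Omega=\operatorname{conv}V,\qquad H(p)=\max_{v\in V}\,(p,v).
\]
Running the axes with angular velocities $a_i$ costs $\sum\kappa_i|a_i|$ per unit time. So $\Omega$ consists of the angular velocities available at a rate of cost at most one, and we may use the cost as time.

\medskip\noindent
{\bf Problem.} Given $g\in SO(3)$, find the least $T=d(g)$ for which there is a measurable control $u:[0,T]\to\Omega$ such that the solution of $U'=U\ad u$, $U(0)=I$, has $U(T)=g$.
\medskip

By standard results of control theory \cite{J}, the minimum exists, is continuous in $g$, and equals the infimum considered in the Introduction. A piecewise constant control gives a \emph{decomposition} $g=R(t_1u_1)\cdots R(t_Nu_N)$ of cost $\sum t_i$. Restricting it to a time interval gives a \emph{subword}. Subwords of an optimal decomposition are optimal, and none of its factors has angle greater than $\pi$.

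Let $g\ne I$. By Pontryagin's Maximum Principle \cite{J}, for every optimal control there are a Lipschitz curve $n(t)$ on the unit sphere $S^2$ and a constant $\lambda\geq 0$ with
\begin{equation}\label{pmp}
n'=n\times u,\qquad (n,u)=H(n)=\lambda
\end{equation}
almost everywhere. If $\lambda=0$, then $n$ is orthogonal to $V$, hence constant, and \eqref{pmp} gives $u=0$. So $\lambda>0$. We call a solution of \eqref{pmp} with $\lambda>0$ a \emph{pattern}, with \emph{momentum} $n$ and \emph{level} $\lambda$. The first equation says that
\begin{equation}\label{cons}
U(t)n(t)=\nu,\qquad\text{where }\nu=n(0).
\end{equation}

The momentum stays in $\Gamma_\lambda=\{x\in S^2: H(x)=\lambda\}$. A vector $v\in V$ is \emph{active} at $x\in\Gamma_\lambda$ if $(x,v)=\lambda$. We call $x$ a \emph{node} if at least two vectors are active at $x$ or if $\lambda x\in V$, and a \emph{rest point} if $\lambda x\in\Omega$. Each level has finitely many nodes, since two distinct planes meet $S^2$ in at most two common points.

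At a rest point, $\lambda x$ lies in the face of $\Omega$ spanned by the active vectors, and is the point of this face nearest to the origin. Hence rest points are nodes, and there are only finitely many of them on all levels together. A level containing a rest point is \emph{critical}.

\begin{lemma}\label{pat}
{\rm(a)} A pattern consists of finitely many moves and pauses. During a \emph{move}, $u$ is a constant $v\in V$, called its \emph{letter}, and $n$ travels along the circle $(n,v)=\lambda$, meeting nodes only at the ends. During a \emph{pause}, $n$ stays at a rest point $x$ and $u=\lambda x$.

{\rm(b)} Suppose that successive moves have letters $v\neq v'$ and meet at the node $x$, possibly with a pause between them. Write $z^\perp=z-\lambda x$ for $z$ active at $x$. Then, for all such $z$,
\begin{equation}\label{order}
(x,v\times z)\geq0,\qquad (x,z\times v')\geq0,
\end{equation}
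and $z^\perp$ is not of the form $rv^\perp$ or $rv'^\perp$ with $r>1$. The counterclockwise angle $\psi$ around $x$ from $v^\perp$ to $v'^\perp$ lies in $(0,\pi]$. If $\psi=\pi$, then $x$ is a rest point.

{\rm(c)} Without changing the endpoint or the cost, all pauses may be replaced by a single pause, placed at any moment when $n$ is at a rest point.
\end{lemma}

\begin{proof}
(a) By \eqref{pmp}, $u$ is a convex combination of active vectors. Away from the nodes it is the only active vector $v$, and $n$ has the constant nonzero speed $|n\times v|$. The time needed to go from a node to a node is bounded below, so there are finitely many moves. On each remaining interval $n$ is constant, which forces $u=\lambda n$.

(b) The function $(n(t),z)$ is at most $\lambda$, with equality at $x$. Its one-sided derivatives give \eqref{order}. If $z^\perp=rv^\perp$ with $r>1$, then along the move with letter $v$ we would have
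\[
(n,z)=\lambda+(r-1)\lambda\big(1-(n,x)\big)>\lambda .
\]
The same argument applies to $v'$. Thus $v^\perp$ and $v'^\perp$ have different directions, and \eqref{order} gives $0<\psi\leq\pi$. If $\psi=\pi$, then $\lambda x$ lies between $v$ and $v'$.

(c) A pause of duration $t$ is a factor $R(\theta x)$ with $\theta=\lambda t$. By \eqref{cons}, $UR(\theta x)=R(\theta\nu)U$. So inserting or deleting it multiplies the endpoint on the left by $R(\pm\theta\nu)$, wherever this is done.
\end{proof}

The event in (b) is a \emph{switch} with angle $\psi$. List the letters of the moves and delete consecutive repetitions. The resulting sequence $v_1,\dots,v_k$ is the \emph{itinerary} of the pattern. The \emph{twist} is the sum of the angles $\psi$ of all switches and the angles $\theta$ of all pauses lying between two moves. Finally, a curve $U$ is \emph{short} if its continuous lift $q$ to $SU(2)$ satisfies
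\[
\re\big(q(s)^{-1}q(t)\big)\geq0\qquad\text{for all } s,t.
\]
This means that no subword goes beyond a half-turn.

\begin{theorem}\label{main}
For any axes and costs, every $g\neq I$ is reached by an optimal pattern such that

{\rm(i)} the pattern is short;

{\rm(ii)} its twist is at most $2\pi$;

{\rm(iii)} its itinerary has at most $2m$ letters.

\noindent
Merging its pauses at a suitable place gives an optimal decomposition of $g$ with at most $2m+1$ factors. All of these, with at most one exception, are rotations around the given axes.
\end{theorem}

These decompositions form finitely many families with at most three parameters each. Indeed, the node of a switch from $v$ to $v'$ is the unique unit vector with $(x,v)=(x,v')=\lambda$ and $(x,v\times v')\geq0$. So the itinerary and the level determine the angles between switches. If there is no pause, the parameters are $\lambda$ and the first and last angles. If there is a pause, its level and position have finitely many possible values, and its angle replaces $\lambda$ as a parameter.

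\begin{theorem}\label{sharp}
For every $m\geq2$ there are $m$ axes, positive costs and a rotation $g$ such that every optimal decomposition of $g$ has at least $2m+1$ factors.
\end{theorem}

For two axes we follow the notation of \cite{B}. The axes $X,Y$ have costs $1$ and $\kappa\in(0,1]$, and $c=(X,Y)\geq0$. Put $W_+=(1+\kappa c)X-(\kappa+c)Y$. For $c>0$ define $\htx,\hty\in(0,\pi)$ by $\tan^2(\htx/2)=\kappa/c$ and $\tan^2(\hty/2)=1/(\kappa c)$. Up to changing the sign of all controls, pattern (IV) of \cite{B} consists of the two words
\begin{gather}
R(\hty Y)R(\htx X)R(tW_+)R(\htx X)R(\hty Y),\label{iva}\\
R(\htx X)R(\hty Y)R(-tW_+)R(\hty Y)R(\htx X).\label{ivb}
\end{gather}

\begin{corollary}\label{two}
Theorems 2.1--2.3 of \cite{B} remain true if only short subwords of the listed patterns are allowed. In particular, for $c>0$ the five-factor subwords of \eqref{ivb} are never needed, and those of \eqref{iva} are not needed when $\kappa\geq c$.
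\end{corollary}

\section{Optimization with a smooth cost}

Until the end of the proof of Proposition \ref{smooth}, let $H$ be any norm on $\R^3$ that is smooth away from $0$ and whose Hessian $H''(p)$ is positive definite on $p^\perp$. Its dual norm defines a reversible left-invariant Finsler metric on $SO(3)$. The unit speed geodesics are the solutions of \eqref{pmp} with $u=\nabla H(n)$.

We use two standard facts \cite[Chapter 8]{BCS}. The cut time, after which a geodesic stops minimizing, depends continuously on $\nu$. Before the cut time, a geodesic has no conjugate points and is the only minimizer between its ends.

Write $u=\lambda n+a$, where $a$ is the gradient of $H|_{S^2}$, and assume that $\lambda$ is a regular value of $H|_{S^2}$. Then $n'=n\times a\ne0$, and $a$ points to the right of the curve $n$. Put
\begin{equation}\label{w}
w=U(u-\lambda n)=Uu-\lambda\nu .
\end{equation}
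This is a nonzero vector in the plane $\nu^\perp$, the analogue of Poinsot's herpolhode. Let $\varphi(t)$ be a continuous polar angle of $w(t)$, counterclockwise around $\nu$.

\begin{proposition}\label{smooth}
Let $\lambda$ be a regular value and let $T$ be less than the cut time. Then

{\rm(a)} $\re(q(s)^{-1}q(t))>0$ for all $s,t\in[0,T]$;

{\rm(b)} $\varphi$ is increasing and $\varphi(T)-\varphi(0)<2\pi$;

{\rm(c)} $n$ is injective on $[0,T]$, and its image $P$ is disjoint from $-P$.
\end{proposition}

\begin{proof}
(a) Otherwise $h=q(s)^{-1}q(t)$ has real part zero for some $s<t$. Replace $u(\tau)$ by $-u(s+t-\tau)$ on $[s,t]$. This replaces $h$ by $h^{-1}=-h$. We obtain a minimizer to $U(T)$ whose lift ends at $-q(T)$, contrary to uniqueness.

(b) Since $w'=Uu'$ and $u'=H''(n)n'$, we have
\[
\varphi'=\frac{(n,a\times u')}{|a|^2}=\frac{(n',H''(n)n')}{|a|^2}>0 .
\]
Let $\Phi_t$ be the flow of $n'=n\times\nabla H(n)$ on $S^2$. It is Hamiltonian, so $A_t=U(t)\,d\Phi_t(\nu)$ is an operator on $\nu^\perp$ with determinant one.

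Vary $\nu$ in a direction $\xi\ne0$, and write the resulting Jacobi field as $\delta U=(\ad\eta)U$. Then $\eta(0)=0$ and $\eta'=UH''(n)\,\delta n$. In particular $\eta'(0)\ne0$. Since $H''(n)n=0$, we also get $(\eta,\nu)\equiv0$. Differentiating \eqref{cons} gives
\[
\eta(t)\times\nu=\xi-A_t\xi .
\]
If $\tr A_t=2$ for some $t>0$, then $A_t$ fixes some $\xi\neq0$, so $\eta(t)=0$ and $t$ is a conjugate time.

The flow preserves its own vector field, and hence $A_t(\nu\times w(0))=\nu\times w(t)$. When $\varphi$ has increased by $\pi$, the operator $A_t$ therefore has a negative eigenvalue, and $\tr A_t\leq-2$. When $\varphi$ has increased by $2\pi$, it has a positive eigenvalue, and $\tr A_t\geq2$. A conjugate time must have occurred by then, which proves (b).

(c) If $n(t)=-n(s)$, then $U(s)^{-1}U(t)$ sends a unit vector to its negative. It is then a half-turn, contrary to (a).

Suppose that $n$ is not injective. Then it is periodic with least period $\tau\leq T$, and traces a simple closed curve $C$ disjoint from $-C$. Let $D$ be the component of $S^2\setminus C$ that does not contain $-C$, and let $|D|$ be its area. Put $\sigma=1$ if $D$ is to the left of $C$, and $\sigma=-1$ otherwise.

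From $n''=n'\times u+n\times u'$ and $n\times n'=-a$ we get $(n'',n\times n')=(\varphi'-\lambda)|a|^2$. So the geodesic curvature of $C$ is
\begin{equation}\label{kg}
k_g=(\varphi'-\lambda)/|a| .
\end{equation}
The length element is $|a|\,dt$, and the Gauss--Bonnet formula gives
\begin{equation}\label{gb}
\varphi(\tau)-\varphi(0)=\lambda\tau-\sigma|D|+2\pi\sigma .
\end{equation}

\emph{Case $\sigma=-1$.} We compute the geometric phase, as Montgomery \cite{M} does for a free rigid body. For $x\neq-\nu$ let $r(x)$ be the lift, with positive real part, of the smallest rotation taking $\nu$ to $x$. By \eqref{cons},
\[
q(t)\,r(n(t))=\exp(\chi(t)\nu/2)
\]
for a continuous function $\chi$ with $\chi(0)=0$. The imaginary part of $r$ is orthogonal to $\nu$, so $\re q=\cos(\chi/2)\re r$. Thus $|\chi|<\pi$ by (a).

Let $\vartheta,\phi$ be the colatitude and longitude with pole $\nu$. The body angular velocity of the rotation $r(n(t))$ has $\nu$-component $-(1-\cos\vartheta)\phi'$. Hence $\chi'=\lambda-(1-\cos\vartheta)\phi'$. The form $(1-\cos\vartheta)\,d\phi$ is a primitive of the area form away from $-\nu$, and $-\nu\notin\overline D$. So $\chi(\tau)=\lambda\tau+|D|$. By \eqref{gb} this exceeds $2\pi$, a contradiction.

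\emph{Case $\sigma=1$.} We estimate $|D|$ in the manner of Heintze and Karcher. On the open cap $\{x:(x,u(t))>\lambda\}$ we have $H>\lambda$, so this cap misses $C$ and $-C$. It contains points just to the right of $n(t)$, which lie neither in $D$ nor in $-D$. Being connected, it misses both $D$ and $-D$. Therefore $D$ lies in the band $|(x,u(t))|\leq\lambda$. The angular half-width $\beta(t)$ of this band satisfies $\tan\beta=\lambda/|a|$.

Let $x\in D$, and let $n(t)$ be a nearest point of $C$, at distance $s$. The open disc of radius $s$ around $x$ lies in $D$, so $s\leq\beta(t)$. Moreover $x=n\cos s-(a/|a|)\sin s$. The Jacobian of this expression in $(t,s)$ is $|a|(\cos s-k_g\sin s)$, which is nonnegative because $n(t)$ is a nearest point. By \eqref{kg}, $-k_g\leq\tan\beta$. Hence
\[
|D|\leq\int_0^\tau\!\!\int_0^{\beta}(\cos s+\tan\beta\sin s)\,|a|\,ds\,dt
=\int_0^\tau|a|\tan\beta\,dt=\lambda\tau .
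\]
Now \eqref{gb} gives $\varphi(\tau)-\varphi(0)\geq2\pi$, contrary to (b).
\end{proof}

We return to $H(p)=\max_{v\in V}(p,v)$ and approximate it by
\[
H_j(p)=\Big(\sum_{v\in V}(p,v)^{2j}+(|p|/j)^{2j}\Big)^{1/(2j)} .
\]
The polynomial $H_j^{2j}$ has positive definite Hessian away from $0$, so Proposition \ref{smooth} applies to $H_j$. We have $H_j\geq H$, and $H_j\to H$ uniformly on $S^2$. Near a point of $\Gamma_\lambda$ at which only $v$ is active, $\nabla H_j\to v$ uniformly. For large $j$ the polynomial $H_j^{2j}$ is not constant on $S^2$. It has finitely many critical values there, so the regular levels fill a dense subset of $S^2$.

\begin{proposition}\label{limit}
Every $g\ne I$ is reached by an optimal pattern whose momentum is a uniform limit of momenta $n_j$ of $H_j$-geodesics satisfying the hypotheses of Proposition \ref{smooth}. This pattern is short, each pause adjacent to a move has angle less than $\pi$, and the twist is at most $2\pi$.
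\end{proposition}

\begin{proof}
Take a minimizing $H_j$-geodesic from $I$ to $g$. Its length is at most $d(g)$, because $H_j\geq H$. Shorten it slightly and then perturb its initial momentum to a regular level $\lambda_j$. We obtain geodesics $U_j$ on $[0,T_j]$ to which Proposition \ref{smooth} applies, with $T_j\leq d(g)$ and $U_j(T_j)\to g$.

Extend them to $[0,d(g)]$ and pass to a subsequence such that $T_j$ and $\lambda_j$ converge, $U_j$ and $n_j$ converge uniformly, and $u_j$ converges weakly. The limit control takes values in $\Omega$, satisfies \eqref{pmp}, and reaches $g$ in time at most $d(g)$. So it is an optimal pattern. It is short by Proposition \ref{smooth}(a).

Suppose that a pause at $x$ has angle $\pi$ and is adjacent to a move with letter $v$. Together with a small part of that move it has real part
\begin{equation}\label{neg}
-\sin(\ep|v|/2)\,(x,v)/|v|<0,
\end{equation}
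which is impossible.

Define $w$ for the limit pattern by \eqref{w}. It is constant and nonzero during each move. From one move to the next it turns counterclockwise by $\psi+\theta\in[0,2\pi)$, where $\psi=0$ if there is no switch and $\theta=0$ if there is no pause. Choose a time inside each move. At these times $w_j\to w$. The increment of $\varphi_j$ between two successive chosen times is positive and converges to $\psi+\theta$ modulo $2\pi$, so its lower limit is at least $\psi+\theta$. Summing and using Proposition \ref{smooth}(b), we find that the twist is at most $2\pi$.
\end{proof}

\section{Bounds on the number of factors}

Fix the pattern given by Proposition \ref{limit}, with itinerary $v_1,\dots,v_k$. We begin with a planarity argument, of the kind used to bound the number of boundary arcs of a union of discs (compare \cite{KLPS}).

\begin{lemma}\label{planar}
Consider a block of $l$ consecutive letters of the itinerary whose first and last letters differ. Then $l\leq2m$. If the block contains no pair of opposite letters $v,-v$, then $l\leq2m-2$.
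\end{lemma}

\begin{proof}
For each letter $v_i$ of the block choose a time $\tau_i$ inside a corresponding move, so that the $2l$ points $\pm n(\tau_i)$ are distinct. Join the center $v_i/|v_i|$ to $n(\tau_i)$ by the shortest arc. Call these arcs and their negatives \emph{spokes}.

Spokes with a common center meet only there. Spokes $[o,y]$ and $[o',y']$ with different centers are disjoint. Indeed, only one vector is active at each of $y,y'$, so
\[
\dist(o,y')>\dist(o,y),\qquad \dist(o',y)>\dist(o',y').
\]
If the spokes met, the sum of these inequalities would contradict the triangle inequality.

Now move the ends of the spokes to $\pm n_j(\tau_i)$, with $j$ large. The properties just stated persist. Furthermore, $H_j>\lambda_j$ on each new spoke except at its end. Near the end this holds because $\nabla H_j$ is close to $\pm v_i$, so that $H_j$ increases towards the center. Elsewhere it follows by uniform convergence from $H>\lambda$. Let $P$ be the image of $n_j$ on $[0,T_j]$. We conclude that the spokes meet $P\cup -P$ only at their ends, and that those ending on $P$ all arrive from its right side.

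By Proposition \ref{smooth}(c), $P$ and $-P$ are disjoint simple arcs. Contract each to a point. The spokes become the edges of a bipartite multigraph embedded in a sphere. At the vertex $P$ their cyclic order is the order of the block. Hence cyclically adjacent edges at $P$ lead to different centers, and the same is true at $-P$. So in each connected component every face has length at least four. By Euler's formula, a component with $N$ vertices has at most $2N-4$ edges.

If the block contains opposite letters, the graph is connected. It has $2l$ edges and at most $2m+2$ vertices, so $l\leq2m$. Otherwise the component of $P$ has $l$ edges and at most $m+1$ vertices, so $l\leq2m-2$.
\end{proof}

The next step uses hyperbolic geometry. The \emph{Gauss image} of a compact convex polyhedron in hyperbolic $3$-space is obtained by gluing the spherical polygons of outer unit normals at its vertices. Its points correspond to the supporting planes of the polyhedron. The points corresponding to two adjacent faces are joined by a segment whose length is the exterior dihedral angle. Hodgson and Rivin \cite[Theorem 1.1]{HR} proved that \emph{every closed geodesic of the Gauss image has length greater than $2\pi$}.

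\begin{lemma}\label{hyp}
Let $z_0,\dots,z_r\in V$ and $z_r=-z_0$. Suppose that each pair $(z_{i-1},z_i)$ occurs as a switch at the level $\lambda$. Then the sum of the angles of these switches is greater than $\pi$.
\end{lemma}

\begin{proof}
Opposite vectors are never active together, so $r\geq2$. All the angles are positive, so we may assume that each is less than $\pi$. Regard the open unit ball as the Klein model of hyperbolic space, and consider the convex polyhedron
\[
K=\{p:\ |p|<1,\ (p,v)\leq\lambda\text{ for all }v\in V\}.
\]
It contains $0$ in its interior and is invariant under the isometry $p\mapsto-p$.

Consider a switch from $v$ to $v'$ at $x$, with angle $\psi<\pi$. Pass to the upper half-space model with $x$ at infinity. Above some height, $K$ is a vertical prism over a convex polygonal region $Q$, cut out by the active vectors $z\neq\lambda x$. By conformality, the outer normals of the corresponding half-planes make the same angles with each other as the vectors $z^\perp$. By Lemma \ref{pat}(b), these normals lie in an angle of size $\psi$, and $v,v'$ give the strongest constraints in its two extreme directions. So $Q$ has two infinite sides, belonging to $v$ and $v'$, and its exterior angles add up to $\psi$. Thus $v$ and $v'$ define faces of $K$, which are joined by a chain of successively adjacent faces with exterior dihedral angles adding up to $\psi$.

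Intersect $K$ with a centrally symmetric convex polytope inside the ball, whose interior meets every edge of $K$. We get a compact polyhedron which retains a part of each of these edges. The map $p\mapsto-p$ induces an isometric involution $\iota$ of its Gauss image. It has no fixed points, since no supporting plane passes through $0$. Our switches give a path from a point to its image under $\iota$, whose length is the sum of their angles.

Let $L>0$ be the minimum of $\dist(y,\iota y)$, and let $\gamma$ be a path realizing it. In the closed curve formed by $\gamma$ and $\iota\gamma$, each arc of length $L$ joins a point to its image, and so is a shortest path. This curve is therefore a closed geodesic, and $2L>2\pi$.
\end{proof}

\begin{proposition}\label{count}
We have $k\leq2m$. If $k=2m$, the itinerary contains opposite letters.
\end{proposition}

\begin{proof}
Suppose that $k\geq2m$. At least one of $v_{2m-1},v_{2m}$ differs from $v_1$. By Lemma \ref{planar}, $v_b=-v_a$ for some $a<b\leq2m$.

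If $k>2m$, the same lemma gives $v_{2m+1}=v_1$. Apply Lemma \ref{hyp} to the two sequences
\[
v_a,\dots,v_b\qquad\text{and}\qquad v_b,\dots,v_{2m},v_1,\dots,v_a .
\]
Together they use each of the first $2m$ switches once. So the twist exceeds $2\pi$, contrary to Proposition \ref{limit}.
\end{proof}

A pause may split one factor into two, which could give $2m+2$ factors. We exclude this by varying the durations, as in the second order test of Agrachev and Gamkrelidze \cite{AG}.

\begin{proposition}\label{second}
Suppose that an optimal pattern contains a pause, and that $w$ turns by less than $\pi$ from each move to the next. Then its twist is at most $\pi$.
\end{proposition}

\begin{proof}
Number the moves and pauses in the order of time. On the $i$-th of them $Uu$ is a constant $\omega_i=\lambda\nu+w_i$, with $w_i=0$ for a pause. Changing the durations by small amounts $\delta_i$ multiplies the endpoint on the left by $F(\delta)=R(\delta_1\omega_1)R(\delta_2\omega_2)\cdots$. By the Campbell--Hausdorff formula,
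\begin{equation}\label{ch}
\log F(\delta)=\sum_i\delta_i\omega_i+\frac12\sum_{i<l}\delta_i\delta_l\,\omega_i\times\omega_l+O(|\delta|^3).
\end{equation}

Suppose that the twist exceeds $\pi$. Take the moves up to the first one at which the total turn of $w$ exceeds $\pi$. Their vectors $w_i$ go counterclockwise once around the origin, with all gaps less than $\pi$, including the gap from the last to the first. So $\sum\ep_iw_i=0$ for some positive numbers $\ep_i$. The vectors $\ep_iw_i$ are the sides of a counterclockwise convex polygon, of area
\[
S=\frac12\sum_{i<l}\ep_i\ep_l\,(\nu,w_i\times w_l)>0 .
\]
Choose $\ep_i$ for one pause so that $\sum\ep_i=0$, and put $\ep_i=0$ for all remaining indices. Then $\sum\ep_i\omega_i=0$, so $\log F(s\ep)=O(s^2)$.

The $\omega_i$ span $\R^3$, so $F$ is a submersion at $0$. Hence $F(\delta)=I$ for some $\delta=s\ep+O(s^2)$. The $\nu$-component of \eqref{ch} now reads
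\[
\lambda\sum\delta_i+s^2S+O(s^3)=0 .
\]
For small $s>0$ we have reached the same endpoint at a lower cost, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Properties (i)--(iii) are given by Propositions \ref{limit} and \ref{count}. If there is no pause, the decomposition has $k\leq2m$ factors. If some switch takes place at a rest point, we merge the pauses there and get at most $k+1\leq2m+1$ factors.

In the remaining case there is a pause, but no switch takes place at a rest point. Then all switches have angles less than $\pi$, and none is accompanied by a pause. Pauses between moves also have angles less than $\pi$. By Proposition \ref{second} the twist is at most $\pi$. By Lemma \ref{hyp} the itinerary has no opposite letters, so $k\leq2m-1$ by Proposition \ref{count}. Merging the pauses gives at most $k+2\leq2m+1$ factors.
\end{proof}

\section{Special systems of axes}

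Call a pattern \emph{generic} if $n(0)$ and $n(T)$ are not nodes and, in case its level is critical, it contains a pause. For a non-generic pattern, one of the three parameters described after Theorem \ref{main} is restricted to finitely many values once the others are given. The endpoints of such patterns therefore lie in finitely many semialgebraic sets of dimension at most two. For a dense set of $g$, the pattern in Theorem \ref{main} is thus generic.

Since $d$ is continuous, the set of $g$ having an optimal decomposition in a given compact family is closed. So it suffices to consider generic patterns in the proofs of Theorem \ref{three} and Corollary \ref{two}.

\begin{proof}[Proof of Theorem \ref{three}]
Take the costs equal to one. Then $H(p)=\max|p_i|$. The levels $1/\sqrt3$ and $1$ consist of nodes, and a level $1/\sqrt2<\lambda<1$ gives a single factor.

For $1/\sqrt3<\lambda<1/\sqrt2$ the set $\Gamma_\lambda$ consists of eight curvilinear triangles, one in each open octant. They are permuted by the rotations of the cube. In the positive octant, \eqref{order} shows that the letters follow in the cyclic order $X,Y,Z$. Each side corresponds to the same rotation angle, which is less than $\pi/2$. At each switch
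\[
\cos\psi=-\lambda^2/(1-\lambda^2)<-1/2 .
\]
So $\psi>2\pi/3$, and (ii) allows at most two switches. This gives the first form.

For $\lambda=1/\sqrt2$ the nodes are the points $(A+B)/\sqrt2$, and every switch has $\psi=\pi$. A generic pattern has a pause between two moves, so (ii) allows at most one switch. If there is none, merging the pauses gives the second form. Otherwise we merge them at the switch and get the third form.
\end{proof}

Now let $m=2$ and $c>0$, and put $x_*=W_+/|W_+|$. We need three facts from \cite{B}.

\smallskip
(B1) The rest points on the level of $x_*$ are $\pm x_*$, and the vectors active at $x_*$ are $X$ and $-Y/\kappa$. After leaving $x_*$, the next rest point the momentum can reach is $-x_*$. It gets there by one of the words $R(\htx X)R(\hty Y)$ and $R(-\hty Y)R(-\htx X)$, and these are equal in $SO(3)$ \cite[Section 3 and Proposition 4.5]{B}.

(B2) If $\tan(s/2)\tan(t/2)=1/c$, then $R(sX)R(tY)$ is a half-turn \cite[Proposition 4.2]{B}.

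(B3) In a pattern, a factor with axis $X$ between opposite factors with axis $Y$ has angle at most $\htx$. The same holds with $X$ and $Y$ interchanged. This follows from the formulas for $\tan^2(t_X/2)$ and $\tan^2(t_Y/2)$ in the proof of \cite[Proposition 3.8]{B}: there $z_1^2-z_2^2=4\kappa c$, so both angles are largest when $z_2=0$.

\begin{lemma}\label{once}
Let $m=2$ and $c>0$. If the momentum of an optimal pattern does not start at $\pm x_*$, then it visits the set $\{\pm x_*\}$ at most once, possibly pausing there.
\end{lemma}

\begin{proof}
We follow the argument of \cite[Proposition 4.7]{B}. Otherwise, up to sign, the pattern contains a move arriving at $x_*$ and then a passage to $-x_*$. Transfer any pause at $x_*$ to $-x_*$. By (B1), we may choose the passage to begin with the letter of the arriving move. Suppose that this letter is $X$. Then $R(sX)R(\hty Y)$ is optimal for some $s\in(\htx,\pi)$.

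By (B2), $R(sX)R(tY)$ is a half-turn for some $t\in(0,\hty)$. Replacing it by its inverse shows that $R(-tY)R(-sX)R((\hty-t)Y)$ is optimal, contrary to (B3). If the letter is $-Y/\kappa$, the same argument applies with the axes interchanged.
\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
Shortness is a closed condition. So it suffices to check that a generic pattern from Theorem \ref{main} is, without any merging, a subword of a pattern listed in \cite{B}. The level sets are described in \cite[Section 3]{B}, and we use the numbering of patterns from that paper.

Below the level of $W_+$, the controls run through the directions $X,Y,-X,-Y$ in one of the two cyclic orders, and (iii) gives (I). Above that level, the bound $\pi$ on the angle of a factor leaves only subwords of (VI)--(VIII), or a single factor if $c=0$. On the level of $W_+$ with $c>0$, Lemma \ref{once} gives (IV) or (V). If $c=0$, successive rest points are joined by factors of angle $\pi$. As in \eqref{neg}, such a factor cannot be adjacent to a pause in a short pattern. So only one rest point is visited, and we get (II) or (III).

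Finally, let $c>0$ and $0<\theta\leq\pi$. The lift of $R(\htx X)R(\theta x_*)R(\htx X)$ has real part
\[
\cos\htx\cos(\theta/2)-(x_*,X)\sin\htx\sin(\theta/2).
\]
This is negative if $\htx\geq\pi/2$, that is, if $\kappa\geq c$. The same computation applies to the middle of \eqref{ivb}, where $\hty>\pi/2$ always holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $e_1,e_2,e_3$ be the standard basis and let $g=R(\frac\pi2e_3)$. Fix $0<\gamma<\pi/(8m)$ and numbers $1=y_1>\dots>y_m=-1$. For small $\delta>0$ put
\[
V^\delta=\big\{\pm\big(\cos\gamma+\delta(1-y_i^2),\ y_i\sin\gamma,\ 0\big):\ 1\leq i\leq m\big\}.
\]
This defines $m$ distinct axes with positive costs. The convex hull of $V^\delta$ contains the rectangle with vertices $\pm X,\pm Y$, and tends to it as $\delta\to0$, where
\[
X=(\cos\gamma,\sin\gamma,0),\qquad Y=(\cos\gamma,-\sin\gamma,0).
\]

Suppose that for a sequence $\delta\to0$ the rotation $g$ has an optimal decomposition with at most $2m$ factors. Pass to a subsequence along which the durations and controls of the factors converge, and the momenta $n^\delta$ converge uniformly. The costs do not exceed the optimal cost for the rectangle. So the limit is an optimal pattern for the two axes $X,Y$ with $\kappa=1$, and it has at most $2m$ factors. We determine its momentum $n=(n_1,n_2,n_3)$.

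The rest points for the rectangle are $\pm X,\pm Y,\pm e_1,\pm e_2$. A rotation around $X$, $Y$ or $e_1$ moves $e_1$ by at most $2\gamma$, while $g$ moves it by $\pi/2>4m\gamma$. So there is a pause at $\pm e_2=\pm x_*$. Conjugating by $R(\pi e_3)$ if necessary, we assume that it is at $e_2$. The level set is then
\begin{equation}\label{rh}
|n_1|\cos\gamma+|n_2|\sin\gamma=\sin\gamma .
\end{equation}
If $n(0)=(a,b,z)$, then $n(T)=(b,-a,z)$ by \eqref{cons}. Both points satisfy \eqref{rh}, so
\[
|a|=|b|=\rho,\qquad\text{where }\rho=\frac{\sin\gamma}{\cos\gamma+\sin\gamma}>\sin^2\gamma .
\]
By Lemma \ref{once}, the pause is the only visit to $\pm e_2$. Away from these two points, $n_1$ and $n_3$ do not vanish on \eqref{rh}, and $n_2'=n_3\cos\gamma\operatorname{sign}n_1$. Thus $n_2$ increases to $1$ before the pause and decreases after it, and $n_1n_3$ changes sign. Since $n_3(0)=n_3(T)$, we get $b=-a$. Hence $n_2(0)=n_2(T)=\pm\rho$.

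Suppose that the sign is positive. Then $n_2>0$ throughout, and the decomposition is $R(tX)R(\theta e_2)R(-tY)$ or $R(-tY)R(\theta e_2)R(tX)$. Here $0<\theta\leq\pi$ and $\sin^2\gamma+\cos^2\gamma\cos t=\rho$, so $0<t<\pi/2$. In both cases the $e_2$-component of the lift is
\[
\sin\gamma\,\sin t\,\cos(\theta/2)+\cos t\,\sin(\theta/2)>0 .
\]
This is impossible, since the lifts of $g$ are $\pm(1+e_3)/\sqrt2$.

Therefore $n_2$ goes from $-\rho$ to $1$ and back to $-\rho$. Choose small closed time intervals around its two zeros, disjoint from the pause. For small $\delta$, on each of these intervals $n_1^\delta\neq0$ and the ratio $n_2^\delta/n_1^\delta$ takes every value in a fixed neighborhood of zero. When the ratio is near $2\delta y_i/\sin\gamma$, the only active vector of $V^\delta$ belongs to the $i$-th axis. So all $m$ axes are used on each interval, and the control changes there at least $m-1$ times.

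The limit control also jumps at both ends of the pause. Since the decompositions converge factor by factor, the control for $V^\delta$ changes near each of these two moments as well. This gives at least $2(m-1)+2=2m$ changes, which is impossible with $2m$ factors. Hence the theorem holds for $V^\delta$ with any sufficiently small $\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} A.~A. Agrachev, R.~V. Gamkrelidze, \emph{Symplectic geometry for optimal control}, in: Nonlinear controllability and optimal control, Dekker, New York, 1990, 263--277.

\bibitem{ALS} A.~A. Ardentov, L.~V. Lokutsievskiy, Yu.~L. Sachkov, \emph{Extremals for a series of sub-Finsler problems with 2-dimensional control via convex trigonometry}, arXiv:2004.10194.

\bibitem{BCS} D.~Bao, S.-S. Chern, Z.~Shen, \emph{An introduction to Riemann--Finsler geometry}, Springer, New York, 2000.

\bibitem{B} Y.~Billig, \emph{Optimal attitude control with two rotation axes}, arXiv:1409.3102.

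\bibitem{BC} U.~Boscain, Y.~Chitour, \emph{Time optimal synthesis for left-invariant control systems on $SO(3)$}, arXiv:math/0502483.

\bibitem{FB} A.~A. Furtuna, D.~J. Balkcom, \emph{Generalizing Dubins curves: minimum-time sequences of body-fixed rotations and translations in the plane}, Int. J. Robotics Research \textbf{29} (2010).

\bibitem{HR} C.~D. Hodgson, I.~Rivin, \emph{A characterization of compact convex polyhedra in hyperbolic 3-space}, Invent. Math. \textbf{111} (1993), 77--111.

\bibitem{J} V.~Jurdjevic, \emph{Geometric control theory}, Cambridge University Press, 1997.

\bibitem{KLPS} K.~Kedem, R.~Livne, J.~Pach, M.~Sharir, \emph{On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles}, Discrete Comput. Geom. \textbf{1} (1986), 59--71.

\bibitem{LKDZ} S.~Li, D.~P. Kumar, S.~Darbha, Y.~Zhou, \emph{Time-optimal convexified Reeds--Shepp paths on a sphere}, arXiv:2504.00966.

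\bibitem{M} R.~Montgomery, \emph{How much does the rigid body rotate? A Berry's phase from the 18th century}, Amer. J. Phys. \textbf{59} (1991), 394--398.

\bibitem{S} M.~Sigalotti, \emph{Bounds on time-optimal concatenations of arcs for two-input driftless 3D systems}, arXiv:1911.10811.

\bibitem{WB} W.~Wang, D.~Balkcom, \emph{Time-optimal motion of spatial Dubins systems}, Workshop on the Algorithmic Foundations of Robotics, 2018.

\end{thebibliography}

\end{document}
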